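# SHARP COOLING CONDITIONS FOR A RANDOMIZED ε-PROXIMAL POINT ALGORITHM FOR MINIMIZATION OF DC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a difference of two convex functions over a convex body in $R^n$ by a proximal point algorithm whose ε-subgradients are drawn from log-concave laws with temperatures $T_k\downarrow0$. The proximal parameter is fixed, no step is rejected, and neither function need be smooth. For $d\ge0$, we prove that $\sum_kT_k^ne^{-d/T_k}=\infty$ is necessary and sufficient for the following to hold on every semialgebraic problem: the iterates approach, in probability, the local minimizers from which no lower point can be reached without climbing by more than $d$. For arbitrary continuous convex data, $T_k=A/\log(k+2)$ gives global minimization in probability if $A$ exceeds the depth of the deepest non-global well, and fails if $A$ is smaller. This threshold depends neither on the DC decomposition nor on the proximal parameter.

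*Key words:* DC function, Proximal point algorithm, ε-subgradient, Global optimization, Simulated annealing.

## 1. Introduction

Our subject is the problem

$$\min_{x\in C}\ f(x)=g(x)-h(x).\tag{1.1}$$

Throughout, $C\subset R^n$ is compact and convex with nonempty interior, $g$ is convex and continuous on $C$ and equals $+\infty$ outside $C$, and $h:R^n\to R$ is convex. The optimal value is $f_*$ and the set of global minimizers is $M$. The problem is *semialgebraic* if $C$, $g|_C$ and $h$ are semialgebraic.

Sun, Sampaio and Candido [19] proposed the iteration

$$y_k\in x_k+c\,\partial h(x_k),\qquad x_{k+1}=(I+c\,\partial g)^{-1}(y_k),\tag{1.2}$$

together with a version based on ε-subgradients. Its target is a point with $\partial g(x)\cap\partial h(x)\ne\emptyset$, which is weaker than the necessary condition $\partial h(x)\subset\partial g(x)$. Randomized methods now reach the latter condition under various hypotheses [5] [9] [15] [18], but it does not imply local minimality. On the other hand, the ε-subdifferentials of $g$ and $h$ characterize global minimizers [11]. We ask whether the freedom in choosing ε-subgradients can make (1.2) a minimization method, and exactly how fast the tolerances may then decrease.

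We choose the ε-subgradients at random, with mean tolerance of order $T_k$, where $T_k>0$ is nonincreasing and tends to zero. For $d\ge0$ define

$$M_d=\{x\in C:\ x\text{ minimizes }f\text{ on its connected component of }\{f\le f(x)+d\}\},$$

and let $D=\inf\{d\ge0:M_d=M\}$ be the *depth* of the problem. The sets $M_d$ decrease with $d$ and contain $M$. We prove two results.

**(A)** The convergence $\operatorname{dist}(x_k,M_d)\to0$ in probability holds for every semialgebraic problem in $R^n$ if and only if

$$\sum_kT_k^{\,n}\,e^{-d/T_k}=\infty.\tag{1.3}$$

For such problems $M_d$ consists of local minimizers. Thus $T_k=(k+1)^{-1/n}$ already leads to true local minimizers, however degenerate the critical points are.

**(B)** For each problem (1.1), semialgebraic or not, the schedule $T_k=A/\log(k+2)$ gives $f(x_k)\to f_*$ in probability if $A>D$, and fails from every starting point if $A<D$.

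The closest earlier result is Hajek's criterion $\sum e^{-d/T_k}=\infty$ for annealing on a finite set [10]. In continuous space, the critical constant of logarithmic cooling is known for diffusions with smooth potentials [13] [17] [6], and recursions with vanishing steps are treated in [7]. We know of no earlier necessary and sufficient condition covering all monotone schedules and degenerate nonsmooth landscapes. The factor $T_k^n$ matters: for $d>0$, Hajek's borderline schedule $d/\log(k+2)$ satisfies (1.3) only when $n=1$.

Annealing by alternate sampling of a Legendre-type lifted energy goes back to Geman and Yang [8]. For $h=0$ our iteration is the proximal sampler [16] [2]. The lifting expresses Toland's duality [20], and the regularization $\varphi$ below is due to Hiriart-Urruty [12]. Our proof draws on the path method of [14] and the free energy method of [17]. Its two new ingredients are a family of bounded functionals whose total loss under cooling is finite, and a path estimate adapted to the ε-subdifferential.

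We use the following known facts. Lebesgue measure is written $|\cdot|$, and $\lesssim$ denotes an inequality up to a constant factor independent of the iteration index, the temperature and the initial law.

**Proposition 1.1.**

1. (see [21]) *A semialgebraic set has finitely many connected components. In a semialgebraic family of subsets of a fixed ball, two points of one component of a member can be joined within it by a path of uniformly bounded length. The members of dimension less than $n$ have uniformly bounded $(n-1)$-dimensional measure.*
2. (see [1] [4]) *A $C^1$ semialgebraic function $\varphi$ has a finite set $V$ of critical values. If $V\neq\emptyset$, then on each compact set $\|\nabla\varphi\|\gtrsim\operatorname{dist}(\varphi,V)^\theta$ for some $\theta\in(0,1)$.*
3. (see [3] [4]) *The volume of a semialgebraic family $A_{y,\epsilon}$ of bounded sets is definable in the o-minimal structure $R_{\rm an,exp}$. Hence $\epsilon\mapsto\epsilon^{-n/2}|A_{y,\epsilon}|$ is piecewise monotone on $(0,\infty)$, with a number of pieces bounded independently of $y$.*

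Section 2 presents the method and Section 3 the estimates on which the analysis rests. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 treats concave programming and the maximum eigenvalue.

## 2. A Randomized Method for Minimization of DC Function

Fix $c>0$. Let $g_c(y)=\min_x\{g(x)+\|x-y\|^2/2c\}$, with minimizer $p(y)$. Define $h_c(y)$ and its minimizer $q(y)$ in the same way from $h$. The maps $p$ and $q$ are monotone and nonexpansive. Introduce the nonnegative gaps

$$\Gamma_g(x,y)=g(x)+\frac{\|x-y\|^2}{2c}-g_c(y),\qquad \Gamma_h(x,y)=h(x)+\frac{\|x-y\|^2}{2c}-h_c(y).$$

Put $\varphi=g_c-h_c$ and, on $C\times R^n$,

$$F(x,y)=f(x)+\Gamma_h(x,y)=\varphi(y)+\Gamma_g(x,y).\tag{2.1}$$

Multiplying $g$, $h$, $d$ and the temperatures by $c$ reduces everything to $c=1$. We take $c=1$ in all lemmas and proofs.

**Lemma 2.1.** *The function $F$ is convex in each variable, $\min_yF=f$, $\min_xF=\varphi$, and $F(x,y)\ge\|y\|-\mathrm{const}$. Moreover,*

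$$\Gamma_g\ge\tfrac12\|x-p(y)\|^2,\quad\Gamma_h\ge\tfrac12\|x-q(y)\|^2,\quad\nabla_yF=q(y)-x,\quad\nabla\varphi=q-p,\tag{2.2}$$

$$\Gamma_g(p(y'),y)+\Gamma_g(p(y),y')=\langle p(y)-p(y'),y-y'\rangle.\tag{2.3}$$

*Proof.* Strong convexity and the formulas $\nabla g_1=I-p$, $\nabla h_1=I-q$ give (2.2). Expanding the squares gives (2.3). Convexity in $x$ is clear, and convexity in $y$ follows from the monotonicity of $q$. The gap $\Gamma_h$ vanishes for $y\in x+\partial h(x)$, and $\Gamma_g$ vanishes for $x=p(y)$. For the growth bound, test the minimum defining $h_1(y)$ at $x+(y-x)/\|y-x\|$. ∎

Let $N_d\subset R^n$ be defined from $\varphi$ as $M_d$ is defined from $f$.

**Lemma 2.2.** *For each $a$, the coordinate projections put the components of $\{F\le a\}$ in bijection with those of $\{f\le a\}$ and with those of $\{\varphi\le a\}$. The three functions have the same minimum on corresponding components. If $y\in N_d$, then $p(y)\in M_d$ and $f(p(y))=\varphi(y)$.*

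*Proof.* Both projections are continuous surjections of compact sets with convex fibres. So preimages of components are connected, and the first two claims follow from Lemma 2.1. For the last, take $a=\varphi(y)+d$ and the component containing $(p(y),y)$. Its minimum is $\varphi(y)$, while $f(p(y))\le F(p(y),y)=\varphi(y)$. ∎

**Algorithm 2.3.** *(Randomized ε-Proximal Point Algorithm)*

*Step 1.* Choose $x_0\in C$, $c>0$ and a nonincreasing positive sequence $T_k\to0$. Put $k=0$.

*Step 2.* Draw $y_k\in R^n$ with density proportional to $\exp(-\Gamma_h(x_k,\cdot)/T_k)$.

*Step 3.* Draw $x_{k+1}\in C$ with density proportional to $\exp(-\Gamma_g(\cdot,y_k)/T_{k+1})$.

*Step 4.* Increase $k$ by one and go to Step 2.

**Remarks.**

1. Let $\hat g=cg+\frac12\|\cdot\|^2$ and $\hat h=ch+\frac12\|\cdot\|^2$. Then $c\Gamma_g$ and $c\Gamma_h$ are their Fenchel gaps, so
$$y_k\in\partial_{\epsilon_k}\hat h(x_k),\qquad x_{k+1}\in\partial_{\epsilon_k'}\hat g^*(y_k),$$
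with $\epsilon_k=c\Gamma_h(x_k,y_k)$ and $\epsilon_k'=c\Gamma_g(x_{k+1},y_k)$. Zero gaps give (1.2). In contrast with Algorithm 5.3 of [19], the tolerances also cover the quadratic terms.

2. Both densities are log-concave. The first involves only $h$ and the second only $g$, so the convexity of each function is still used separately.

## 3. Some Estimates for the Law of the Iterates

We allow the process to start at any index from any law on $C$. Discarding finitely many steps, we may therefore assume $T_k\le1/2$. Let $\mu_k$ be the density of $y_k$ and let $\beta_k=1/T_{k+1}$. When the index is fixed, we write $\beta=\beta_k$ and $T=1/\beta$.

**Lemma 3.1.** *A gap drawn at temperature $T$ has conditional mean at most $nT$. Furthermore,*

$$E\varphi(y_{k+1})\le E\varphi(y_k)-\tfrac14E\|\nabla\varphi(y_k)\|^2+3n/\beta_k,\tag{3.1}$$

$$\mu_k\le\beta_k^{n/2},\qquad \mu_k(y+\zeta)\,\mu_k(y-\zeta)\ge e^{-\beta_k\|\zeta\|^2}\mu_k(y)^2.\tag{3.2}$$

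*Proof.* Let $\Gamma$ be either gap as a function of the variable drawn, and let $\Gamma(z)=0$. By convexity, $\beta\Gamma(z+\xi/\beta)$ is nonincreasing in $\beta$. Hence $\beta^n\int e^{-\beta\Gamma}$ is nondecreasing, and its logarithmic derivative gives $E\Gamma\le n/\beta$.

By (2.1),

$$\varphi(y_{k+1})\le\varphi(y_k)+\Gamma_g(x_{k+1},y_k)-\Gamma_h(x_{k+1},y_k)+\Gamma_h(x_{k+1},y_{k+1}).$$

By (2.2), $\Gamma_h\ge\frac14\|\nabla\varphi\|^2-\Gamma_g$ at $(x_{k+1},y_k)$. This proves (3.1).

The function $\Gamma_h(x,\cdot)$ has minimum zero and a 1-Lipschitz gradient. So the normalizing integral in Step 2 is at least $(2\pi T_k)^{n/2}$, which bounds $\mu_k$. Finally, $\Gamma_h(x,y)-\|y\|^2/2$ is concave in $y$. Mixtures of log-convex functions are log-convex, so $\mu_k(y)e^{\|y\|^2/2T_k}$ is log-convex. This gives (3.2). ∎

In particular, the drawn gaps tend to zero in probability, and $E\varphi(y_k)$ is bounded.

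For a level $\ell\in R$, consider the finite measure

$$\pi_\beta^\ell=\beta^{n/2}e^{-\beta(F-\ell)}\,dx\,dy\quad\text{on }C\times R^n.$$

Its $y$-marginal has density

$$\nu_\beta^\ell=e^{-\beta(\varphi-\ell)}Z_\beta,\qquad Z_\beta(y)=\beta^{n/2}\int_Ce^{-\beta\Gamma_g(x,y)}dx.$$

Since $e^{-F}$ is integrable, for fixed $a$ we have

$$\pi_\beta^\ell\{F\ge a\}\lesssim\beta^{n/2}e^{-\beta(a-\ell)}.\tag{3.3}$$

The factor $Z_\beta$ measures the volume of the ε-subdifferentials of $\hat g^*$.

**Lemma 3.2.** *We have $Z_\beta\le(2\pi)^{n/2}$ and $\partial_\beta\log Z_\beta\ge-n/2\beta$. On bounded sets, $Z_\beta\gtrsim\beta^{-n/2}$. For a semialgebraic problem,*

$$\sup_y\int_2^\infty|\partial_\beta Z_\beta(y)|\,d\beta<\infty.$$

*Proof.* The first bound follows from (2.2) and the second from Lemma 3.1. For the third, convexity gives $\Gamma_g(\cdot,y)\lesssim T$ on $(1-T)p(y)+TC$.

Let $S(y,\epsilon)=\epsilon^{-n/2}|\{x:\Gamma_g(x,y)\le\epsilon\}|$. This function is bounded by (2.2). In the semialgebraic case, Proposition 1.1(3) therefore bounds its total variation in $\epsilon$, uniformly in $y$. The last claim follows from

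$$Z_\beta(y)=\int_0^\infty s^{n/2}e^{-s}S(y,s/\beta)\,ds.\qquad∎$$

The transition from $y_k$ to $y_{k+1}$ samples the two conditional laws of $\pi_{\beta_k}^\ell$ in turn. Its operator $P$ is the product of a conditional expectation and its adjoint. Thus $P$ is self-adjoint on $L^2(\nu_{\beta_k}^\ell)$, satisfies $0\le P\le I$, and has Dirichlet form

$$\mathcal E_k^\ell(v)=\langle v,(I-P)v\rangle=\min_u\int(v(y)-u(x))^2\,d\pi_{\beta_k}^\ell.\tag{3.4}$$

Call a finite, compactly supported measure $\lambda$ on $R$ *admissible* if it has a bounded density or if the problem is semialgebraic. For Borel $\chi:R^n\to[0,1]$, and with $\nu=\nu_{\beta_k}^\ell$, define

$$G_k(\chi)=\iint\chi^2\frac{\mu_k\nu}{\mu_k+\nu}\,dy\,\lambda(d\ell),\qquad J_k(\ell)=\mathcal E_k^\ell\Big(\frac{\mu_k}{\mu_k+\nu}\Big).$$

**Lemma 3.3.** *For admissible $\lambda$ there is a summable sequence $r_k\ge0$, independent of $\chi$ and of the initial law, such that*

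$$G_{k+1}(\chi)\ge G_k(\chi)-2\int\mathcal E_k^\ell(\chi)\,\lambda(d\ell)-r_k.\tag{3.5}$$

*Moreover, $\sum_k\int J_k\,d\lambda<\infty$.*

*Proof.* First replace $\mu_k$ by $\mu_{k+1}$, keeping $\beta=\beta_k$ and $\ell$ fixed. Put $s=1+\mu_k/\nu$, so that $Ps=1+\mu_{k+1}/\nu$. The inner integral in $G_k$ changes by

$$\int\frac{\chi^2}{s}\,d\nu-\int\frac{\chi^2}{Ps}\,d\nu.$$

Let $v=\chi/s$ and $\bar v=P\chi/Ps$. Using $s\ge1$, and norms in $L^2(\nu)$, we get

$$\begin{aligned}\int\frac{\chi^2}{s}d\nu-\int\frac{(P\chi)^2}{Ps}d\nu&=\iint s(y')\,(v(y')-\bar v(y))^2P(y,dy')\,\nu(dy)\\&\ge\|v\|^2+\|\bar v\|^2-2\langle Pv,\bar v\rangle\\&\ge\max\{\mathcal E_k^\ell(v),\mathcal E_k^\ell(\bar v)\}.\end{aligned}$$

For the last step, minimize over one of the two functions and use $P^2\le P$. Also,

$$\int\frac{\chi^2-(P\chi)^2}{Ps}d\nu=2\langle\chi-P\chi,\bar v\rangle+\int\frac{(\chi-P\chi)^2}{Ps}d\nu\le\mathcal E_k^\ell(\bar v)+2\mathcal E_k^\ell(\chi).$$

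So the change is at least $-2\mathcal E_k^\ell(\chi)$. For $\chi=1$ it is at least $\mathcal E_k^\ell(1/s)=J_k(\ell)$.

Next increase $\beta$ from $\beta_k$ to $\beta_{k+1}$, keeping $\mu=\mu_{k+1}$ fixed. It suffices to bound the rate of loss by an integrable function of $\beta$ that does not depend on $\mu$ or $\chi$. Pointwise, this rate is at most

$$\Big(\frac{\mu}{\mu+\nu}\Big)^2(-\partial_\beta\nu)_+\le(\varphi-\ell)_+\nu+\frac n{2\beta}\frac{\mu^2\nu}{(\mu+\nu)^2}.$$

Let $\ell_1=\max\operatorname{supp}\lambda$. If $\lambda$ has a bounded density, integration in $\ell$, with $d\nu=\beta\nu\,d\ell$, gives a bound $\lesssim\beta^{-2}(e^{-(\varphi-\ell_1)_+}+\mu)$. Its integral in $y$ is $O(\beta^{-2})$.

In the semialgebraic case, note that $\partial_\beta\nu\ge0$ when $\beta(\ell-\varphi)\ge n/2$. Consequently

$$(-\partial_\beta\nu)_+\le(\varphi-\ell)_+\nu+e^{n/2}e^{-(\varphi-\ell)_+}|\partial_\beta Z_\beta|.$$

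By Lemma 3.2, the integral of the right side over $\beta\ge2$ is $\lesssim e^{-(\varphi-\ell_1)_+}$. This is integrable for $dy\,\lambda(d\ell)$.

We have proved (3.5), and also $G_{k+1}(1)\ge G_k(1)+\int J_k\,d\lambda-r_k$. Since $0\le G_k(1)\le\lambda(R)$, the series converges. ∎

The next lemma shows that probability which has entered a well leaves it slowly.

**Lemma 3.4.** *Let $b<b'<a$ and let $W$ be a component of $\{\varphi\le a\}$. For $k\ge j$,*

$$\mu_k(W\cap\{\varphi\le b'\})\ge\mu_j(W\cap\{\varphi\le b\})-O\Big(\sum_{i=j}^{k-1}e^{-\beta_i(a-b')}\Big)-o(1),$$

*where $o(1)\to0$ as $j\to\infty$, uniformly in $k$ and in the initial law. For $W=R^n$ the same holds without the sum.*

*Proof.* Let $\delta=(b'-b)/3$, let $\lambda$ be the uniform probability on $[b+\delta,b'-\delta]$, and take $\chi=1_W$. On $\{\varphi\le b\}$ we have $\mu_j/\nu_{\beta_j}^\ell\lesssim\beta_j^ne^{-\beta_j\delta}$. Hence

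$$G_j(\chi)\ge\mu_j(W\cap\{\varphi\le b\})-o(1).$$

By (3.3), $G_k(\chi)\le\mu_k(W\cap\{\varphi\le b'\})+o(1)$.

In (3.4), let $u$ be the indicator of the component of $\{f\le a\}$ that corresponds to $W$. Then $u(x)=\chi(y)$ on $\{F\le a\}$, so (3.3) gives $\mathcal E_i^\ell(\chi)\lesssim e^{-\beta_i(a-b')}$. For $W=R^n$ this form vanishes. Now sum (3.5). ∎

The power $T^n$ in (1.3) comes from the following estimate.

**Lemma 3.5.** *Fix a bounded set $K$, a number $d\ge0$ and numbers $\alpha,\eta,R>0$. Let $k$ be large. Suppose that $y\in K$ satisfies $\|\nabla\varphi(y)\|\le R\sqrt T$, and that a path $\sigma$ in $\{\varphi\le\varphi(y)+d+T\}$ joins $y$ to a point $z$ with $\varphi(z)\le\varphi(y)-\eta$. If*

$$\ell\ge\varphi(y)-\eta/2\quad\text{and}\quad\mu_k(y)\ge\alpha e^{\beta(\ell-\varphi(y))},$$

*then, uniformly in $y$, $\sigma$ and $\ell$,*

$$J_k(\ell)\gtrsim\Lambda^{-1}T^ne^{-\beta d}e^{\beta(\ell-\varphi(y))},\qquad\Lambda=\min\{1+\operatorname{length}\sigma,\ T^{-n/2}\}.$$

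*Proof.* Parametrize $\sigma$ by $[0,1]$. It lies in a fixed bounded set. Start with $s_0=0$, and write $z_i=\sigma(s_i)$ and $p_i=p(z_i)$. Let $s_{i+1}$ be the largest $s\in[s_i,1]$ such that

$$\|\sigma(s)-z_i\|\,\|p(\sigma(s))-p_i\|\le T.$$

If $s_{i+1}<1$, equality holds at $s_{i+1}$. Since $p$ is nonexpansive, the path then stays at distance at least $\sqrt T$ from $z_i$ for all $s\ge s_{i+1}$. The construction therefore ends with $s_N=1$ and $N\lesssim T^{-n/2}$, and the points $z_0,\dots,z_{N-1}$ are $\sqrt T$-separated.

Let $Y_0$ be the ball of radius $\sqrt T$ about $y$. Define

$$Y_i=\{y':\|y'-z_i\|\le\sqrt T,\ \langle\nabla\varphi(z_i),y'-z_i\rangle\le0\}\quad(1\le i\le N),$$

$$X_i=(1-T)[p_i,p_{i+1}]+TC\subset C\quad(0\le i<N).$$

The sets $Y_i$ have volume $\gtrsim T^{n/2}$ and bounded overlap. Since $C$ contains a ball,

$$|X_i|\gtrsim T^{n-1}(T+\|p_{i+1}-p_i\|).$$

Thus $|X_i|^{-1}\lesssim T^{-n}$ for all $i$, and $|X_i|^{-1}\lesssim T^{-n}\|z_{i+1}-z_i\|$ for $i<N-1$. It follows that

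$$\sum_i|X_i|^{-1}\lesssim\Lambda T^{-n}.\tag{3.6}$$

Let $x\in X_i$ and $m\in\{i,i+1\}$. By (2.3) and convexity, $\Gamma_g(x,z_m)\lesssim T$. Hence $\|x-p_m\|\lesssim\sqrt T$. For $y'\in Y_m$, (2.2) now gives

$$F(x,y')\le F(x,z_m)+\langle\nabla\varphi(z_m)+p_m-x,\ y'-z_m\rangle+T/2\le\varphi(z_m)+O(T).\tag{3.7}$$

So the density of $\pi_\beta^\ell$ on $X_i\times Y_m$ is $\gtrsim\beta^{n/2}\omega$, where $\omega=e^{\beta(\ell-\varphi(y)-d)}$.

Take $v=\mu_k/(\mu_k+\nu_\beta^\ell)$ and the minimizing $u$ in (3.4). Denote Lebesgue averages by subscripts. Jensen's inequality yields

$$|v_{Y_m}-u_{X_i}|^2\lesssim\frac1{\omega|X_i|}\int_{X_i\times Y_m}(v-u)^2d\pi_\beta^\ell.$$

Sum along the chain $Y_0,X_0,Y_1,\dots,Y_N$. The Cauchy–Schwarz inequality, the bounded overlap and (3.6) give

$$|v_{Y_0}-v_{Y_N}|^2\lesssim\omega^{-1}\Lambda T^{-n}J_k(\ell).\tag{3.8}$$

It remains to bound the left side from below. On $Y_0$ we have $|\varphi-\varphi(y)|\lesssim T$, so $\nu_\beta^\ell\lesssim e^{\beta(\ell-\varphi(y))}\lesssim\mu_k(y)$. By (3.2), $\mu_k\ge e^{-1/2}\mu_k(y)$ on at least half of $Y_0$. Hence $v_{Y_0}\gtrsim1$. On $Y_N$, (3.7) gives $\varphi\le\varphi(z)+O(T)$, so $v\lesssim\beta^ne^{-\beta\eta/2}$ there. For large $k$, the left side of (3.8) is therefore bounded away from zero. ∎

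## 4. Convergence of the Algorithm

We first show that the law is well concentrated at suitably chosen times. Lemma 3.4 then extends the conclusion to all times. Put

$$K=\{\varphi\le\max_Cf+1\},\qquad I_0=[f_*-1,\ \max_Cf+2].$$

By (2.1) and Lemma 3.1, $\mu_k(K)\to1$.

**Lemma 4.1.** *Let $\gamma_i=\beta_i^{-\kappa}e^{-\beta_id}$ with $\kappa\ge1$ and $d\ge0$. Suppose that $\sum\gamma_i=\infty$ and that $\lambda$ is admissible. Then there are indices $j=j(k)<k$ such that, as $k\to\infty$,*

$$j\to\infty,\qquad\sum_{i=j}^{k-1}\gamma_i\le2,\qquad\int J_j\,d\lambda=o(\gamma_j),\tag{4.1}$$

*and, uniformly in $R>0$,*

$$\mu_j\{\|\nabla\varphi\|>R\beta_j^{-1/2}\}\lesssim R^{-2}.\tag{4.2}$$

*Proof.* Let $k_0$ be the largest index with $\sum_{i=k_0}^{k-1}\gamma_i\ge1$. This sum is at most 2, and $k_0\to\infty$. The numbers $\gamma_i\beta_i$ are nonincreasing and at most 1. Multiply (3.1) by them and sum by parts to obtain

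$$\sum_{i=k_0}^{k-1}\gamma_i\,\beta_iE\|\nabla\varphi(y_i)\|^2\lesssim1.$$

By Lemma 3.3, $e_k=1/k+\sum_{i\ge k_0}\int J_i\,d\lambda$ tends to zero. Thus

$$\beta_iE\|\nabla\varphi(y_i)\|^2+\frac1{e_k\gamma_i}\int J_i\,d\lambda$$

has bounded $\gamma_i$-weighted mean over $k_0\le i<k$. Let $j$ minimize this expression, and apply Markov's inequality for (4.2). ∎

**Theorem 4.2.** *Consider any problem (1.1) with $M_d=M$. If*

$$\sum_kT_k^{3n/2+1}e^{-d/T_k}=\infty,$$

*then $f(x_k)\to f_*$ in probability.*

*Proof.* Apply Lemma 4.1 with $\kappa=3n/2+1$ and Lebesgue measure on $I_0$. Write $T=1/\beta_j$. Fix $\delta,\alpha,R>0$ and let $B=K\cap\{\varphi\ge f_*+\delta\}$.

For $y\in B$, let $z$ minimize $\varphi$ on the component of $\{\varphi\le\varphi(y)+d\}$ containing $y$. Then $z\in N_d$, so $\varphi(z)=f_*$ by Lemma 2.2. The two points can be joined by a path in the open set $\{\varphi<\varphi(y)+d+T\}$.

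Suppose that $\|\nabla\varphi(y)\|\le R\sqrt T$ and $\mu_j(y)\ge\alpha$. Lemma 3.5 gives $J_j(\ell)\gtrsim T^{3n/2}e^{-d/T}$ for all $\ell\in[\varphi(y)-T,\varphi(y)]$. Then $\int J_j\,d\lambda\gtrsim\gamma_j$, which contradicts (4.1) for large $k$.

Together with (4.2), this shows $\limsup\mu_j(B)\le\alpha|K|+O(R^{-2})$. Hence $\mu_j(B)\to0$. Lemma 3.4 with $W=R^n$ gives $\mu_k\{\varphi\le f_*+2\delta\}\to1$. Finally, $f(x_{k+1})\le\varphi(y_k)+\Gamma_g(x_{k+1},y_k)$. ∎

**Theorem 4.3.** *Let the problem be semialgebraic and let $d\ge0$. Every point of $M_d$ is a local minimizer of $f$ on $C$. If (1.3) holds, then $\operatorname{dist}(x_k,M_d)\to0$ in probability.*

*Proof.* Each sublevel set of $f$ has finitely many components, all compact. A minimizer on one of them is therefore a local minimizer, which proves the first claim. The same applies to the $C^1$ semialgebraic function $\varphi$. So the minimum of $\varphi$ on any component of a sublevel set lies in the finite set $V$ of critical values. We proceed in four parts.

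1. *The wells.* Call $Q$ a well if it is a component of $\{\varphi\le\ell_Q+d\}$, where $\ell_Q=\min_Q\varphi$. There are finitely many wells, and $N_d$ is the union of the sets $Q\cap\{\varphi=\ell_Q\}$. Distinct wells are disjoint. Indeed, if two wells meet, the one with the lower level is contained in the other, which forces equal minima.

   For $t>0$, let $Q^t$ be the component of $\{\varphi\le\ell_Q+d+t\}$ containing $Q$. A nested intersection of compact connected sets is connected, so $Q^t$ decreases to $Q$ as $t\downarrow0$.

2. *Paths to lower points.* Fix $r>0$ and let $B=\{y\in K:\operatorname{dist}(y,N_d)\ge r\}$. Let $m(y)$ be the minimum of $\varphi$ on the component of $\{\varphi\le\varphi(y)+d\}$ containing $y$. We claim that $\varphi-m\ge\eta$ on $B$ for some $\eta>0$.

   Otherwise, since $m$ takes values in $V$, there are points $u_i\to u$ in $B$ with $m(u_i)=\ell$ and $\varphi(u_i)\downarrow\ell$. Their components each contain a well of level $\ell$. Along a subsequence this is the same well $Q$. Then $u_i\in Q^{\varphi(u_i)-\ell}$, so $u\in Q$ and $\varphi(u)=\ell$. Hence $u\in N_d$, a contradiction.

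   By Proposition 1.1(1), every $y\in B$ thus has a path as in Lemma 3.5, with $\Lambda\lesssim1$.

3. *Concentration at the times $j$.* Put $\Delta(\ell)=\operatorname{dist}(\ell,V)$. Take $\theta$ from Proposition 1.1(2) on $K$, and fix $\theta'\in(\theta,1)$. Apply Lemma 4.1 with $\kappa=n$ and
$$\lambda=\sum_{\ell\in V}\delta_\ell+\Delta(\ell)^{-\theta'}1_{I_0}(\ell)\,d\ell,$$
where $\delta_\ell$ is the unit mass at $\ell$. This choice does not depend on $r$. Write $T=1/\beta=1/\beta_j$ and fix $\alpha,R>0$.

   If $y\in B$, $\nabla\varphi(y)=0$ and $\mu_j(y)\ge\alpha$, then Lemma 3.5 gives $J_j(\varphi(y))\gtrsim\gamma_j$. Since $\lambda$ has an atom at $\varphi(y)$, (4.1) excludes this for large $k$. So the critical points in $B$ carry mass at most $\alpha|K|$. The points of $B$ with $\mu_j<T$ carry mass at most $T|K|$. In view of (4.2), it remains to consider the nonempty sets
$$B_i=\{y\in B:\ 0<\|\nabla\varphi(y)\|\le R\sqrt T,\ \mu_j(y)\ge T,\ iT\le\varphi(y)<(i+1)T\},$$
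where $i$ is an integer. The coarea formula and Proposition 1.1(1),(2) give
$$|B_i|\lesssim\int_{iT}^{(i+1)T}\Delta(\ell)^{-\theta}d\ell\lesssim T(\Delta(iT)+T)^{-\theta}.$$

   Choose $b_i\in B_i$ with $\mu_j(b_i)\ge\frac12\sup_{B_i}\mu_j$. Put
$$L_i=\varphi(b_i)+T\log\mu_j(b_i),\qquad H_i=[L_i-T,L_i].$$
By (3.2), $|L_i-iT|\lesssim T\log\beta$. Since $\theta'>\theta$,
$$\lambda(H_i)\gtrsim T(\Delta(iT)+T\log\beta)^{-\theta'}\gtrsim|B_i|.\tag{4.3}$$

   For $\ell\in H_i$, Lemma 3.5 with $\alpha=1$ gives $J_j(\ell)\gtrsim\gamma_j\mu_j(b_i)$. For such $\ell$, the number $\mu_j(b_i)$ lies within a factor $e$ of $e^{\beta\ell-i}$. The sum of these numbers over all $i$ with $\ell\in H_i$ is therefore at most a constant times its largest term. Hence
$$\sum_i\mu_j(b_i)1_{H_i}(\ell)\lesssim J_j(\ell)/\gamma_j.$$
Integrating and using (4.3) and (4.1), we find
$$\sum_i\mu_j(B_i)\lesssim\sum_i\mu_j(b_i)\lambda(H_i)\lesssim\gamma_j^{-1}\int J_j\,d\lambda\to0.$$
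Letting $\alpha\to0$ and $R\to\infty$ shows $\mu_j(B)\to0$. Thus $\operatorname{dist}(y_{j(k)},N_d)\to0$ in probability.

4. *Passage to all times.* Choose $t>0$ so small that the sets $Q^t$ are disjoint and $Q^t\cap\{\varphi\le\ell_Q+d\}=Q$ for every well. For $0<\delta<t/4$, put
$$U_\delta=\bigcup_Q\big(Q^t\cap\{\varphi\le\ell_Q+\delta\}\big).$$
This is a neighbourhood of $N_d$, so $\mu_j(U_\delta)\to1$. Apply Lemma 3.4 to each $Q^t$, with $b=\ell_Q+\delta$ and $b'=\ell_Q+2\delta$. By (4.1), the sum occurring there is at most
$$\sum_{i=j}^{k-1}e^{-\beta_i(d+t/2)}=o\Big(\sum_{i=j}^{k-1}\gamma_i\Big)=o(1).$$
Hence $\mu_k(U_{2\delta})\to1$. The compact sets $U_{2\delta}$ decrease to $N_d$ as $\delta\downarrow0$, so $\operatorname{dist}(y_k,N_d)\to0$ in probability.

Finally, $x_{k+1}-p(y_k)\to0$ in probability by (2.2), the map $p$ is nonexpansive, and $p(N_d)\subset M_d$. ∎

**Remark.** Both theorems remain true if the draws are made with summable total variation errors, uniformly in the past. Indeed, from a late index on, the approximate process can be coupled to an exact one so that they agree with probability arbitrarily close to one.

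## 5. Sharpness of the Cooling Conditions

We first show that the constant in the exponent is sharp for each individual problem.

**Theorem 5.1.** *Consider any problem (1.1). If $\sum_ke^{-d'/T_k}<\infty$ for some $d'\in(0,D)$, then $f(x_k)$ does not converge to $f_*$ in probability, whatever the starting point.*

*Proof.* Take $d\in(d',D)$ and $\bar x\in M_d\setminus M$. Put $a=f(\bar x)+d$ and $b'=a-d'$, and choose $b\in(f(\bar x),b')$. Let $W$ be the component of $\{\varphi\le a\}$ that corresponds to the component of $\bar x$. By Lemma 2.2, $\varphi\ge f(\bar x)>f_*$ on $W$.

Let $U$ be a convex neighbourhood of $\bar x$ in $C$ with $\sup_Uf<b$. For $j\ge1$ the event $x_j\in U$ has positive probability. Conditionally on it, $F(x_j,y_j)\le b$ with probability tending to one as $j\to\infty$, and in that case $y_j\in W\cap\{\varphi\le b\}$.

Fix a large $j$. By Lemma 3.4, the conditional probability of $y_k\in W$ is at least $1/2$ for all $k\ge j$. The claim follows from $f(x_k)\ge\varphi(y_k)-\Gamma_h(x_k,y_k)$. ∎

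Next we show that the power $n$ cannot be lowered. The obstruction is a plateau whose only exit is a long narrow channel.

**Theorem 5.2.** *For every $n\ge1$, $c>0$ and $d\ge0$ there is a problem on a box, with piecewise affine $g$ and $h$ and with $M_d=M$, that has the following property. If (1.3) fails, then $f(x_k)$ does not converge to $f_*$ in probability, whatever the starting point.*

*Proof.* Write $x=(s,\xi)\in C=[0,4]\times[-1,1]^{n-1}$, omitting $\xi$ when $n=1$. Let

$$g=d(s-1)_++(\|\xi\|_\infty+s-2)_+,\qquad h=(d+1)\big[(s-2)_++(s-3)_+\big].$$

Then $f=0$ for $s\le1$, $f\ge0$ for $s\le3$, and $f=d+\|\xi\|_\infty$ for $2\le s\le3$. The unique global minimizer is $(4,0)$. From any $x$, first shrink $\xi$ to zero and then increase $s$ to 4. This path stays in $\{f\le f(x)+d\}$, so $M_d=M$.

Write $y=(t+d+1,\zeta)$. Let $\psi$ equal 1 on $(-\infty,9/4]$, equal 0 on $[11/4,\infty)$, and be affine in between. Take $\chi(y)=\psi(t)$, and use the test function $u(x)=\psi(s)$ in (3.4) at level $\ell=0$.

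For $2\le t\le3$ we have $q(y)=(t,\zeta)$, and

$$\begin{aligned}F(x,y)&=g(x)-(d+1)(s-2)+\tfrac12(s-t)^2+\tfrac12\|\xi-\zeta\|^2\\&\ge d+\|\xi\|_\infty+\tfrac12(s-t)^2+\tfrac12\|\xi-\zeta\|^2.\end{aligned}\tag{5.1}$$

Since $|\chi-u|\le2|s-t|$, this region contributes at most a constant times

$$T^{-n/2}e^{-\beta d}\cdot T^{3/2}\cdot T^{n-1}\cdot T^{(n-1)/2}=T^ne^{-\beta d}.$$

If $t<2$ and $\chi\ne u$, then $s>9/4$. In this range the first coordinate of $q(y)$ is at most 2, so $\partial_tF<0$. Comparison with (5.1) at $t=2$ gives $F\ge d+1/32$. The case $t>3$ is symmetric. Hence (3.3) yields

$$\mathcal E_k^0(\chi)\lesssim T_{k+1}^ne^{-d/T_{k+1}}.\tag{5.2}$$

Now start the process at a large index $j$, with $x_j$ uniform on $C_0=[0,1]\times[-1,1]^{n-1}$. Both gaps equal $\frac12\|x-y\|^2$ on $C_0\times C_0$. Fix a closed ball $U$ in the interior of $C_0$. For $x$ near $U$, the set $\{\Gamma_h(x,\cdot)\le T_j\}$ is a ball of radius $\sqrt{2T_j}$. By convexity, the normalizing integral in Step 2 is then $\lesssim T_j^{n/2}$. It follows that $\mu_j\gtrsim1$ and $\nu_{\beta_j}^0\gtrsim1$ on $U$, where $\chi=1$.

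With $\lambda=\delta_0$, we therefore have $G_j(\chi)\ge\varepsilon_0>0$, where $\varepsilon_0$ does not depend on $j$. If (1.3) fails, (3.5) and (5.2) show that, for a sufficiently large $j$,

$$\mu_k\{\chi\ne0\}\ge G_k(\chi)\ge\varepsilon_0/2\qquad(k\ge j).$$

For any starting point, the actual law of $x_j$ has a density bounded below on $C$. It thus dominates a positive multiple of the uniform law on $C_0$. Hence $\liminf_k\Pr\{\chi(y_k)\ne0\}>0$ for the actual process as well.

On that event the first coordinate of $q(y_k)$ is at most $11/4$. Since $x_k-q(y_k)\to0$ in probability, $x_k$ does not converge to $(4,0)$ in probability. ∎

Theorems 4.3 and 5.2 prove (A). For (B), apply Theorem 4.2 with $D<d<A$, and Theorem 5.1 with $A<d'<D$.

Criterion (1.3) also determines the second term of the critical schedule. If $d>0$ and

$$T_k=\frac d{\log k-b\log\log k}$$

for large $k$, then (1.3) holds exactly when $b\ge n-1$.

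## 6. Some Applications

### 6.1. Application to Concave Programming

To maximize a finite convex function $h$ over $C$, let $g$ be the indicator function of $C$. Step 3 then draws a Gaussian vector with mean $y_k$ and covariance $cT_{k+1}I$, conditioned to lie in $C$.

If $h(x)=\frac12\langle x,Qx\rangle+\langle a,x\rangle$ with $Q$ symmetric positive semidefinite, Step 2 is explicit:

$$y_k\sim\mathcal N\big(x_k+c(Qx_k+a),\ cT_k(I+cQ)\big).$$

When $C$ is a box, Step 3 consists of $n$ independent truncated normal draws. The resulting method approaches local maximizers in probability if $\sum T_k^n=\infty$. It approaches global maximizers if $T_k=A/\log(k+2)$ with $A>D$.

### 6.2. Application to Maximum Eigenvalue

Let $C$ be the unit ball, $a=0$ and $Q$ positive definite. Every local maximizer is then a unit eigenvector for the largest eigenvalue, so $M_0=M$. By Theorem 4.3, $\sum T_k^n=\infty$ implies $\langle x_k,Qx_k\rangle\to\lambda_{\max}(Q)$ in probability. This holds even when $x_0$ is another eigenvector, from whose span (1.2) cannot escape.

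## 7. Conclusion

With randomly chosen ε-subgradients, the DC proximal point algorithm on a convex body becomes a method for local and global minimization, for every fixed proximal parameter and every decomposition. Condition (1.3) is exact for the class of semialgebraic problems, although an individual problem may permit faster cooling. The constant $D$ is the exact logarithmic threshold for each problem.

These results concern convergence in probability and give no complexity bound. For data that are not semialgebraic, we have shown only that the best power of $T_k$ lies between $n$ and $3n/2+1$.
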